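# Planes, Helicoids and the Model Bias of Density Ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

When points drawn uniformly from a manifold are perturbed by Gaussian noise of standard deviation $\sigma$, the manifold can be estimated by a ridge of their density. Pulkkinen, Mäkelä and Karmitsa proved that this estimator has no model bias for a flat rectangle. We ask which curved manifolds share this property, and answer the question for surfaces in every ambient dimension. The bias of a surface has order $\sigma^2$, has order $\sigma^6$, or is exponentially small. The last case occurs precisely for pieces of planes and helicoids. The complete helicoid lies on its ridge at every noise level. For compactly supported models, we show that an exactly unbiased curve or surface is flat, and that this fails in every dimension from three on. The classification also gives an analogue, in arbitrary codimension, of Nitsche's characterization of the helicoid.

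**Keywords:** principal manifold; ridge; generative model; model bias; minimal surface; helicoid

## 1 Introduction

A common way to remove noise from data scattered around a manifold is to move each point onto a *ridge* of the data density. Ozertem and Erdogmus [12] proposed ridges as a local alternative to the principal curves of Hastie and Stuetzle [7]. However accurately the ridge is computed, it generally differs from the manifold that produced the data. This difference is the *model bias*, and it does not decrease with the sample size.

Pulkkinen, Mäkelä and Karmitsa [13] studied the bias in a generative model with uniformly sampled compact patches and Gaussian noise. They proved that a flat rectangular patch is contained in its ridge set [13, Theorem 2.1]. For curves they observed a displacement towards the center of curvature, and they expected similar behaviour in higher dimensions. This raises the converse question: *must a manifold without model bias be flat, and how small can the bias of a curved manifold be?*

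Later work has identified the leading term. Genovese et al. [6] bounded the bias by $O(\sigma^2\log(1/\sigma))$. Qiao and Yao [14] recently proved that it equals $\frac12\sigma^2H+o(\sigma^2)$, where $H$ is the mean curvature vector, even under nonuniform sampling. For a related local averaging estimator, Li and Yao [9] noted that the error drops to $O(\sigma^3)$ where $H$ vanishes. Thus an unbiased manifold must be minimal. These results do not distinguish one minimal manifold from another.

We make two contributions. First, we determine the order of the bias for every smooth surface in $\mathbb R^d$ (Theorem 2.1). On a minimal surface the $\sigma^4$ term always vanishes, and the $\sigma^6$ term vanishes identically only for planes and helicoids. In particular, raising the ambient dimension produces no new examples. Second, we study exact recovery. The complete helicoid is contained in its ridge set for all $\sigma>0$ (Theorem 4.1). For compactly supported models, exact recovery forces flatness in dimensions one and two, and in no higher dimension (Corollary 4.1).

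The closest geometric result is due to Nitsche [11]. He showed that planes and helicoids are the only surfaces in $\mathbb R^3$ that bisect all small spheres centered on them. Magnanini, Prajapat and Sakaguchi [10] related this property to heat flow. Bisterzo and Savo [1] extended the classification to three-dimensional space forms by solving a differential equation for the Gauss curvature. When $d=3$, our sixth-order condition turns out to be their equation, whose solutions are therefore known.

Our main task is the case $d>3$, where the surface bounds no domain and the condition is a system of $d-2$ equations. We complexify the system, following Calabi [4], and work in a ring of the kind used by Umehara [16] for Kähler submanifolds. In that ring the metric must vanish somewhere. The resulting poles can cancel only if the surface lies in a three-dimensional space.

Section 2 describes the model and states the classification, which is proved in Section 3. Exact recovery is treated in Section 4, and Section 5 discusses what remains open. The asymptotic calculations are collected in Appendix A.

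## 2 Generative Model and Model Bias

We define the bias in Subsection 2.1. Its expansion and the main theorem are stated in Subsection 2.2.

### 2.1 Ridge Set of the Marginal Density

Let $\mu$ be the distribution of the noise-free points, and let $\phi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. The marginal density of the observations is $p_\sigma=\mu*\phi_\sigma$. Ridges do not depend on normalization, so we allow $\mu$ to have infinite mass. The following assumption is in force throughout.

**Assumption 2.1.** *The measure $\mu$ on $\mathbb R^d$ satisfies $\int\phi_\sigma\,d\mu<\infty$ for all $\sigma>0$. The set $M\subset\mathbb R^d$ is a connected embedded $C^\infty$ submanifold without boundary, of dimension $1\le m<d$. Each point of $M$ has a neighbourhood in $\mathbb R^d$ on which $\mu$ is a positive constant times the volume measure of $M$.*

For smooth patches in the model of [13], $M$ can be any connected open piece that avoids the edges and intersections of the patches.

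**Definition 2.1.** *Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\nabla^2\log p_\sigma(x)$. The point $x$ belongs to the* ridge set *$R_\sigma$ if $\lambda_{m+1}<\min\{\lambda_m,0\}$ and $\nabla\log p_\sigma(x)$ is orthogonal to the eigenspaces of $\lambda_{m+1},\dots,\lambda_d$.*

As in [14], we allow ties among $\lambda_1,\dots,\lambda_m$, which [13] excludes. Let $Y$ have the law proportional to $\phi_\sigma(y-x)\,d\mu(y)$, and put $v=\mathbb E(Y-x)$ and $\Sigma=\operatorname{Cov}Y$. Differentiation gives

$$\nabla\log p_\sigma(x)=\sigma^{-2}v,\qquad \nabla^2\log p_\sigma(x)=\sigma^{-4}\Sigma-\sigma^{-2}I. \tag{1}$$

For $x\in M$, let $N_x$ be the normal space. We mark tangential and normal components by $\top$ and $\perp$, and write $\Sigma^{\perp\top}$ for the mixed block of $\Sigma$. The next lemma is a local version of [14, Theorem 3.3] with a relative error estimate. It is proved in Appendix A.

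**Lemma 2.1.** *Let $x\in M$. For all sufficiently small $\sigma$, locally uniformly in $x$, there is exactly one $b_\sigma(x)\in N_x$ with $\|b_\sigma(x)\|\le\sigma$ and $x+b_\sigma(x)\in R_\sigma$. As $\sigma\to0$,*

$$b_\sigma(x)=v^\perp+o(\|v^\perp\|)+O\big(\sigma^{-2}\|\Sigma^{\perp\top}\|\,\|v^\top\|\big). \tag{2}$$

*Suppose that an isometry of $\mathbb R^d$ fixes $x$, preserves $M$ near $x$ and acts as $-I$ on $N_x$. Then $b_\sigma(x)=O(e^{-c/\sigma^2})$ for some $c>0$. If the isometry also preserves $\mu$, then $b_\sigma(x)=0$.*

We call $b_\sigma$ the *model bias*.

### 2.2 Order of the Bias

Let $\mathrm{II}$ be the second fundamental form of $M$ and $H$ its trace. A surface with $H\equiv0$ is real analytic. It has local conformal parametrizations

$$X(z)=F(z)+\overline{F(z)},\qquad f=F',\qquad f\cdot f=0,$$

where $F$ is holomorphic with values in $\mathbb C^d$ and the dot is the complex *bilinear* product. We put

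$$g=f\cdot\bar f,\qquad D=g^{-1}\partial_z,\qquad Q=g^2D^2F,\qquad C=(g^4D^4F)^\perp$$

and

$$B=\frac1{12g^4}\operatorname{Re}\big[6(Q\cdot\bar C)\,Q+(Q\cdot Q)\,\bar C\big]. \tag{3}$$

Here $Q=f'-(g_z/g)f=\mathrm{II}(\partial_z,\partial_z)$. The following proposition is proved in Appendix A. Part (a) is due to Qiao and Yao [14].

**Proposition 2.1.** *At each point of $M$, the following expansions hold, both for $b_\sigma$ and with $v^\perp$ in its place.*

*(a) $b_\sigma=\frac12\sigma^2H+o(\sigma^2)$.*

*(b) If $H\equiv0$, then $b_\sigma=-\frac14\sigma^4\sum_{i,j}\operatorname{Ric}_{ij}\mathrm{II}_{ij}+o(\sigma^4)$ in any orthonormal tangent basis.*

*(c) If $H\equiv0$ and $m=2$, then $b_\sigma=\sigma^6B+o(\sigma^6)$.*

The Ricci tensor of a surface is a multiple of the metric, so part (b) explains why surfaces skip the order $\sigma^4$. Part (c) shows that $B$ does not depend on the parametrization. It is a real analytic normal field on $M$.

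By a *helicoid* we mean the image of $\{(r\cos\theta,r\sin\theta,\theta,0,\dots,0): r,\theta\in\mathbb R\}$ under a similarity of $\mathbb R^d$.

**Theorem 2.1.** *Let $m=2$ and $d\ge3$. Exactly one of the following holds.*

*(i) $M$ is not minimal, and $\sigma^{-2}b_\sigma$ has a nonzero limit on a nonempty open subset of $M$.*

*(ii) $M$ is minimal and lies in no plane or helicoid, and $\sigma^{-6}b_\sigma$ has a nonzero limit on a dense open subset of $M$.*

*(iii) $M$ lies in a plane or a helicoid, and $b_\sigma(x)=O(e^{-c(x)/\sigma^2})$ with $c(x)>0$ for every $x\in M$.*

## 3 Surfaces with Vanishing Sixth-Order Bias

Theorem 2.1 rests on the following local result.

**Theorem 3.1.** *A connected minimal surface in $\mathbb R^d$ with $B\equiv0$ lies in a plane or a helicoid.*

We construct a zero of the complexified metric in Subsection 3.1, use it to reduce to $d=3$ in Subsection 3.2, and finish in Subsection 3.3. During the proof we assume that $B\equiv0$ and that the surface is not planar. By analyticity, $Q$ then vanishes on no open set.

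### 3.1 Zeros of the Complexified Metric

Let $z$ and $w$ range independently over a disc centered at $0$, and set

$$h(w)=\overline{f(\bar w)},\qquad g(z,w)=f(z)\cdot h(w).$$

Meromorphic identities that hold for $w=\bar z$ hold for all $(z,w)$. A star on an expression means that the roles of $(f,z)$ and $(h,w)$ are exchanged. For $w=\bar z$ this is complex conjugation. From $f\cdot f=h\cdot h=0$ we obtain

$$Q\cdot Q=f'\cdot f'=:\Phi(z),\qquad Q\cdot Q^*=g\,(\log g)_{zw}\neq0. \tag{4}$$

Put $E=g^4D^4F$. Applying $D$ three times to $DF=f/g$ gives

$$E=f'''-6\frac{g_z}{g}f''+\Big(15\frac{g_z^2}{g^2}-4\frac{g_{zz}}g\Big)f'+g^4D^3(1/g)\,f. \tag{5}$$

Since $DF\cdot h=1$, we have $E\cdot h=0$. Together with $DF\cdot h'=g_w/g$, this yields

$$C=E-\frac{E\cdot f}{g}\,h,\qquad P:=C\cdot Q^*=E\cdot h'=g^4D^3(g_w/g). \tag{6}$$

The equation $B=0$ now reads

$$\Phi^*C+\Phi C^*+6PQ^*+6P^*Q=0. \tag{7}$$

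We want to compare the poles of these terms at a zero of $g$. The surface is given only locally, so $g$ may have no zeros in its domain. The next lemma supplies one algebraically. Let $\mathcal A$ be the ring of finite sums $\sum_ja_j(z)b_j(w)$ with $a_j,b_j$ meromorphic on the disc. Every nonzero function of $z$ alone, or of $w$ alone, is a unit of $\mathcal A$.

**Lemma 3.1.** *The ring $\mathcal A$ embeds in a discrete valuation ring $\mathcal O$, with maximal ideal $\varepsilon\mathcal O$, such that $\partial_z$ and $\partial_w$ extend to commuting derivations of $\mathcal O$, the elements $\varepsilon_z$ and $\varepsilon_w$ are units, and $g\in\varepsilon\mathcal O$.*

*Proof.* We use Rosenlicht's theorem [15]: an invertible regular function on a product of two irreducible complex varieties is a product of functions on the factors. Suppose that $g$ is a unit of $\mathcal A$. Then $g$ and $1/g$ lie in $\mathcal A_1\otimes_{\mathbb C}\mathcal A_2$, where $\mathcal A_1$ and $\mathcal A_2$ are finitely generated algebras of meromorphic functions of $z$ and of $w$. Both are integral domains, so $g=a(z)b(w)$. This contradicts (4).

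Hence $g$ lies in a maximal ideal of $\mathcal A$. Let $L\supseteq\mathbb C$ be the residue field, and write $[r]\in L$ for the class of $r\in\mathcal A$. The formula

$$Tr=\sum_{i,j\ge0}\frac{[\partial_z^i\partial_w^jr]}{i!\,j!}\,\xi^i\eta^j$$

defines a ring homomorphism $T:\mathcal A\to L[[\xi,\eta]]$ that turns $\partial_z,\partial_w$ into $\partial_\xi,\partial_\eta$.

Write a nonzero $r\in\mathcal A$ as $\sum_{j=1}^ka_j(z)b_j(w)$, with the $a_j$ linearly independent and $b_1\ne0$. The Wronskian of the $a_j$ is a unit. By Cramer's rule, the unit $b_1$ belongs to the ideal generated by $r,\partial_zr,\dots,\partial_z^{k-1}r$. Therefore $Tr(\xi,0)\ne0$, and likewise $Tr(0,\eta)\neq0$. In particular, $T$ is injective.

The series $Tg$ has no constant term. Let $\varepsilon$ be one of its irreducible factors in the factorial ring $L[[\xi,\eta]]$, and let $\mathcal O$ be the localization at $(\varepsilon)$. The series $\varepsilon(\xi,0)$ has finite positive order, and $\varepsilon_\xi(\xi,0)$ has order one less. So $\varepsilon$ does not divide $\varepsilon_\xi$. The same argument applies to $\varepsilon_\eta$. □

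Until the end of Subsection 3.2, the sign $\equiv$ denotes congruence modulo $\varepsilon$. A function of one variable that is congruent to zero must vanish identically. In particular, $f\not\equiv0$ and $h\not\equiv0$. We write

$$g=c\,\varepsilon^n,\qquad \alpha=\varepsilon_z,\qquad\beta=\varepsilon_w,\qquad\kappa=c\alpha\beta,$$

where $n\ge1$ and $c,\alpha,\beta,\kappa$ are units. For a unit $u$ and $j\ge1$, the leading term of $D(u\varepsilon^{-j})$ is $-ju\alpha c^{-1}\varepsilon^{-j-n-1}$. We apply this rule three times to $1/g$ and to $g_w/g\sim n\beta/\varepsilon$, where $\sim$ indicates the leading term. The result is

$$\begin{aligned}g^4D^3(1/g)&\sim-n(2n+1)(3n+2)\,\alpha^3\varepsilon^{-3},\\ P&\sim-n(n+2)(2n+3)\,\kappa\alpha^2\varepsilon^{n-4}.\end{aligned} \tag{8}$$

The starred formulas follow by exchanging $\alpha$ and $\beta$.

### 3.2 Reduction to Three Dimensions

If $\Phi$ vanished identically, the product of (7) with $Q$ would give $P\,(Q\cdot Q^*)=0$. This is impossible by (4) and (8). The differential $\Phi\,dz^4$ is independent of the coordinate, so we may choose the disc and the coordinate such that $\Phi=1$. We apply Subsection 3.1 in this coordinate. Then

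$$f\cdot f=f\cdot f'=f\cdot f'''=0,\qquad f'\cdot f'=1,\qquad f\cdot f''=-1, \tag{9}$$

and the same relations hold for $h$. By (5), $E\cdot f=6g_z/g$, and (7) becomes

$$f'''+A_2f''+A_1f'+A_0f+h'''+A_2^*h''+A_1^*h'+A_0^*h=0, \tag{10}$$

where

$$A_2=-6\frac{g_z}g,\qquad A_1=15\frac{g_z^2}{g^2}-4\frac{g_{zz}}g+6P^*,\qquad A_0=g^4D^3(1/g)-6P^*\frac{g_z}g-6\frac{g_w}{g^2}.$$

**Lemma 3.2.** *We have $n=2$, and $h\equiv\lambda f$ for some unit $\lambda$.*

*Proof.* By (8), the three terms of $A_0$ have valuations $-3$, $n-5$ and $-n-1$. Suppose that $n\ne2$. Then $A_0$ and $A_0^*$ have poles of exact order $\max\{5-n,n+1\}\ge4$, while the other coefficients in (10) have poles of order at most three. Hence $h\equiv\lambda f$ for a unit $\lambda$. By (9), $g_z=f'\cdot h\equiv0$ and $g_{zz}=f''\cdot h\equiv-\lambda$. This forces $n=2$, a contradiction.

Thus $n=2$. With $\tau=672\kappa-12/\kappa$, formula (8) gives

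$$\varepsilon A_2\equiv-12\alpha,\qquad \varepsilon^2A_1\equiv52\alpha^2-336\kappa\beta^2,\qquad \varepsilon^3A_0\equiv\alpha(\tau\beta^2-80\alpha^2). \tag{11}$$

Suppose that $f$ and $h$ are linearly independent modulo $\varepsilon$. The third-order poles in (10) must then vanish separately, so $\tau\beta^2\equiv80\alpha^2$ and $\tau\alpha^2\equiv80\beta^2$. Therefore

$$\tau\equiv\pm80,\qquad\alpha^2\equiv\pm\beta^2. \tag{12}$$

It follows that $4\kappa^2\not\equiv1$, since otherwise $\tau\equiv\pm312$.

Modulo $\varepsilon$, the vectors $f'$ and $h'$ are orthogonal to $f$ and $h$, because $g_z\equiv g_w\equiv0$. Also $f'\cdot h'=g_{zw}\equiv2\kappa$, so their Gram determinant is $1-4\kappa^2\not\equiv0$. Hence $f,h,f',h'$ are linearly independent modulo $\varepsilon$.

The remaining terms of (10) have at most simple poles. By Cramer's rule, so does $A_1$. Now (11) and (12) give $\kappa\equiv\pm13/84$, and hence $\tau\equiv\pm344/13$. This contradicts (12). □

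**Lemma 3.3.** *The surface lies in a three-dimensional affine subspace of $\mathbb R^d$.*

*Proof.* By Lemma 3.2 and (9),

$$2c\alpha^2\equiv g_{zz}\equiv-\lambda,\qquad 2c\beta^2\equiv g_{ww}\equiv-1/\lambda.$$

Hence $4\kappa^2\equiv1$, $\tau\equiv624\kappa$ and $\lambda\equiv-2\kappa\alpha/\beta$. Cancellation of the third-order poles in (10) means that

$$0\equiv\varepsilon^3(A_0+\lambda A_0^*)\equiv392\,\alpha\,(2\kappa\beta^2-\alpha^2).$$

Thus $2\kappa\alpha^2\equiv\beta^2$, which gives $\lambda\equiv-\beta/\alpha$ and $\lambda^4\equiv1$. We may therefore take $\lambda$ to be a fourth root of unity in $\mathbb C$. The starred form of (11) becomes

$$\varepsilon A_2^*\equiv-12\beta,\qquad\varepsilon^2A_1^*\equiv-116\beta^2,\qquad\varepsilon^3A_0^*\equiv232\beta^3. \tag{13}$$

The derivation $\partial_w+\lambda\partial_z$ sends $\varepsilon$ to $\beta+\lambda\alpha\equiv0$, so it preserves congruences. Applying it repeatedly to $h\equiv\lambda f$ gives

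$$h^{(j)}\equiv\lambda^{j+1}f^{(j)},\qquad j\ge0.$$

Put $\Omega=f\wedge f'\wedge f''$ and $\theta=\Omega\wedge h$. Then $\theta\equiv\theta_w\equiv\theta_{ww}\equiv0$. Since $\beta$ is a unit, $\theta=\varepsilon^3\theta_0$, where $\theta_0$ has entries in $\mathcal O$. Moreover,

$$\Omega\wedge f'''\equiv\theta_{www}\equiv6\beta^3\theta_0.$$

We take the exterior product of $\Omega$ with (10) and use (13):

$$\begin{aligned}0&=\Omega\wedge f'''+\theta_{www}+A_2^*\theta_{ww}+A_1^*\theta_w+A_0^*\theta\\&\equiv(6+6-72-348+232)\,\beta^3\theta_0=-176\,\beta^3\theta_0.\end{aligned}$$

So $\Omega\wedge f'''\equiv0$. Its entries depend on $z$ alone, and therefore vanish identically. These entries are the Wronskians of the quadruples of components of $f$. Hence the values of $f$ span a subspace $U\subset\mathbb C^d$ of dimension at most three.

If $\ell\in\mathbb C^d$ annihilates $U$, then $\ell\cdot h\equiv\lambda\,\ell\cdot f=0$, and so $\ell\cdot h=0$. Thus $X_z=f$ and $X_{\bar z}=\bar f$ both take values in $U$. The parametrized disc lies in a translate of $U\cap\mathbb R^d$, and by analyticity so does the whole surface. □

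### 3.3 Proof of the Classification

For $d=3$, the equation $B=0$ is the one solved in [1]; see also [11] and Remark 3.1. We include a short argument because we need a purely local statement.

*Proof of Theorem 3.1.* By Lemma 3.3 we may take $d=3$. We keep $\Phi=1$ and return to $w=\bar z$. Then $Q$ is a real unit normal and $C=PQ$, so

$$B=\tfrac7{12}\,g^{-4}(\operatorname{Re}P)\,Q. \tag{14}$$

By (4), $g(\log g)_{z\bar z}=1$. With $G=g^{-3}$, this and (6) give

$$G\Delta G-\|\nabla G\|^2=-12\,G^{7/3},\qquad P=g^4D^2(g^{-2})=\tfrac23g^3G_{zz}.$$

In the coordinates $z=e^{i\pi/4}(s+it)$, the equation $\operatorname{Re}P=0$ is $G_{st}=0$. So locally $G=a(s)+b(t)$, and

$$(a''+b'')(a+b)-a'^2-b'^2=-12(a+b)^{7/3}.$$

If neither function is constant, then $(a,b)$ are coordinates on some open set. The operator $\partial_a^2\partial_b^2$ annihilates the left side but not the right, which is a contradiction.

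Hence $g$ depends on one coordinate only, say $s$. The curves $t=\text{const}$ are then geodesics of the metric $2g(ds^2+dt^2)$. Their normal curvature is zero, since $\mathrm{II}=-4Q\,ds\,dt$. They are therefore straight lines. By Catalan's theorem [5], a nonplanar ruled minimal surface in $\mathbb R^3$ is a piece of a helicoid. The standard helicoid is the zero set of $x_1\sin x_3-x_2\cos x_3$, so analyticity extends the conclusion to the whole surface. □

*Proof of Theorem 2.1.* Case (i) is Proposition 2.1(a). In case (ii), the analytic field $B$ is not identically zero by Theorem 3.1, and Proposition 2.1(c) applies. In case (iii), the plane or helicoid contains a line through $x$ about which it is symmetric. The isometry that fixes this line and reverses its orthogonal complement satisfies the hypothesis of Lemma 2.1. □

**Remark 3.1.** The Gauss curvature is $K=-D(g_{\bar z}/g)$. For $d=3$, equations (6) and (14) therefore give

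$$B=-\tfrac7{24}\sum_{i,j}(\nabla^2K)_{ij}\,\mathrm{II}_{ij}.$$

By the Codazzi equation, $B=0$ is the condition $\operatorname{div}(S\nabla K)=0$ of [1], where $S$ is the shape operator. At the neck of a catenoid of neck radius $\rho$, the formula shows that the ridge is displaced towards the axis by $\frac76\sigma^6/\rho^5+o(\sigma^6)$.

The classification can also be stated without ridges. This is the analogue of Nitsche's theorem mentioned in the abstract.

**Corollary 3.1.** *For a connected smooth embedded surface $M\subset\mathbb R^d$, let $c_r(x)$ be the centroid of $\{y\in M:\|y-x\|<r\}$. Then $(c_r(x)-x)^\perp=o(r^6)$ at every $x\in M$ if and only if $M$ lies in a plane or a helicoid.*

*Proof.* On a plane or helicoid, the symmetry above gives $(c_r(x)-x)^\perp=0$ for small $r$. Conversely, let $\mu$ be the area measure on a small piece around $x$, and put $I(r)=\int_{\|y-x\|<r}(y-x)^\perp d\mu$. By hypothesis $I(r)=o(r^8)$, so

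$$\int(y-x)^\perp e^{-\|y-x\|^2/2\sigma^2}d\mu=\int_0^\infty I(r)\,\frac r{\sigma^2}\,e^{-r^2/2\sigma^2}dr=o(\sigma^8).$$

The normalizing integral has order $\sigma^2$, and thus $v^\perp=o(\sigma^6)$. Proposition 2.1 gives first $H\equiv0$ and then $B\equiv0$. Now apply Theorem 3.1. □

## 4 Manifolds Contained in Their Ridge Sets

We now ask when the bias is exactly zero. Subsection 4.1 treats the complete helicoid, and Subsection 4.2 treats measures with compact support.

### 4.1 The Complete Helicoid

For small $\sigma$, symmetry and Lemma 2.1 place any given point of the complete helicoid on the ridge. When $\sigma$ is large, the noise mixes many turns of the surface, and symmetry does not determine the order of the Hessian eigenvalues. We show that the required order nevertheless persists.

**Theorem 4.1.** *If $M$ is a complete helicoid and $\mu$ is its area measure, then $M\subset R_\sigma$ for every $\sigma>0$.*

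*Proof.* By scaling, we may take the standard helicoid. Each coordinate beyond the third contributes a zero gradient component and the eigenvalue $-\sigma^{-2}$, which by (1) is the smallest possible. So it suffices to treat $d=3$.

Write $\zeta=x_1+ix_2$ and $p=p_\sigma$. Above a point $\eta=|\eta|e^{i\varphi}\neq0$ of the plane, the helicoid has sheets at heights $\varphi+\pi j$, $j\in\mathbb Z$. Each has area element $(1+|\eta|^{-2})^{1/2}d^2\eta$. Poisson summation in $j$ gives $p=\sum_{k\ge0}p_k$, where

$$p_k=c_k\operatorname{Re}\Big[e^{-2ikx_3}\int\phi_\sigma(\zeta-\eta)\,\eta^{2k}\chi_k(|\eta|^2)\,d^2\eta\Big],\qquad\chi_k(s)=s^{-k}(1+1/s)^{1/2},$$

and $c_k=\pi^{-1}(2-\delta_{k0})e^{-2k^2\sigma^2}$. The modulus of $\eta^{2k}\chi_k(|\eta|^2)$ does not depend on $k$, so the series converges locally uniformly with all its derivatives.

Products and exponentials of completely monotone functions are completely monotone, and

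$$(1+1/s)^{1/2}=\exp\Big(\frac12\int_0^1\frac{du}{s+u}\Big).$$

By Bernstein's theorem, $\chi_k(s)=\int_{[0,\infty)}e^{-us}\,d\nu_k(u)$ for a positive measure $\nu_k$. Completing the square and using the mean value property of $\eta^{2k}$, we find

$$\int\phi_\sigma(\zeta-\eta)\,\eta^{2k}e^{-u|\eta|^2}d^2\eta=\gamma^{2k+1}\zeta^{2k}e^{-\gamma u|\zeta|^2},\qquad\gamma=(1+2u\sigma^2)^{-1}.$$

Consequently,

$$p_k=\operatorname{Re}\big(\zeta^{2k}e^{-2ikx_3}\big)\,\psi_k(|\zeta|^2), \tag{15}$$

where $\psi_k$ is a positive mixture of exponentials with decay rates in $[0,1/(2\sigma^2)]$. Each $\psi_k$ is thus smooth, positive, nonincreasing and log-convex on $[0,\infty)$.

By the symmetries of the helicoid, it suffices to consider $x=(a,0,0)$ with $a\ge0$. The half-turn about the first axis shows that $\nabla p(x)$ is parallel to $e_1$, and that $e_1$ is an eigenvector of $\nabla^2\log p(x)$. We must show that the smallest eigenvalue is simple, is negative, and does not belong to $e_1$.

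If $a=0$, then $\nabla p=0$ and

$$\nabla^2p=2\operatorname{diag}\big(\psi_0'(0)+\psi_1(0),\ \psi_0'(0)-\psi_1(0),\ 0\big).$$

The second entry is strictly the smallest, as required.

Let $a>0$. By (15), $p_k(x)>0$ for all $k$, and

$$\partial_3^2p=-\sum_k4k^2p_k<0,\qquad\partial_2\partial_3p=a^{-1}\sum_k4k^2p_k>0.$$

So the lower eigenvalue $\lambda_-$ of the $(x_2,x_3)$-block of $\nabla^2\log p$ is simple within that block, and $\lambda_-<\min\{0,\partial_2^2p/p\}$. Differentiating (15) also gives

$$\partial_1^2\log p_k-\frac{\partial_2^2p_k}{p_k}=\frac{4k(k-1)}{a^2}+4a^2(\log\psi_k)''(a^2)\ge0.$$

The Cauchy–Schwarz inequality gives $(\partial_1p)^2/p\le\sum_k(\partial_1p_k)^2/p_k$. Therefore

$$\partial_1^2\log p\ \ge\ \sum_k\frac{p_k}p\,\partial_1^2\log p_k\ \ge\ \frac{\partial_2^2p}p\ >\ \lambda_-,$$

which completes the proof. □

Together with Theorem 2.1, this shows that planes and helicoids are the only complete connected surfaces that lie in the ridge set of their own area measure at every noise level.

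### 4.2 Compactly Supported Models

The patches in [13] are compact. In that case exact recovery imposes an algebraic constraint. The device of extracting polynomial equations from a Gaussian transform was used by Kirchheim and Preiss [8] for uniformly distributed measures.

**Theorem 4.2.** *Suppose that $\mu$ has compact support and that $M\subset R_\sigma$ for all sufficiently small $\sigma$. Then $M$ coincides with a real algebraic set in a neighbourhood of one of its points.*

*Proof.* Choose a nonempty open $M_0\subset M$ and a number $t_1>0$ such that Lemma 2.1 applies on $M_0$, and $M_0\subset R_\sigma$, whenever $t=\sigma^{-2}>t_1$. Since the support is compact, the weight $e^{-t\|y-x\|^2/2}$ defines $v(x,t)$ and $\Sigma(x,t)$ for all real $t$. Both are real analytic, and their Taylor coefficients at $t=0$ are polynomials in $x$.

Let $\mathcal K(v)=\operatorname{span}(v,\Sigma v,\Sigma^2v,\dots)$. Let $j$ be the largest dimension of $\mathcal K(v)$ on $M_0\times(t_1,\infty)$, attained at $(x_0,t_0)$. The function

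$$W(x,t)=v\wedge\Sigma v\wedge\dots\wedge\Sigma^jv$$

vanishes on $M_0\times(t_1,\infty)$, and hence on $M_0\times\mathbb R$. The set $V=\{x:W(x,t)=0\text{ for all }t\}$ is the common zero set of the Taylor coefficients of $W$ at $t=0$. So $V$ is algebraic and contains $M_0$.

Fix $t=t_0$ and take $x\in V$ close to $x_0$. The eigenvalue conditions of Definition 2.1 still hold at $x$. Write $v=v_++v_-$, where $v_+$ lies in the eigenspaces of the $m$ largest eigenvalues and $v_-$ in those of the others. The two spectral projectors are polynomials in $\Sigma$, so

$$\mathcal K(v)=\mathcal K(v_+)\oplus\mathcal K(v_-).$$

At $x_0$ we have $v_+=v$, so $\dim\mathcal K(v_+)\ge j$ at $x$ by continuity. On the other hand, $W(x,t_0)=0$ gives $\dim\mathcal K(v)\le j$. Thus $v_-=0$, and $x$ is a ridge point. The uniqueness in Lemma 2.1, applied at the point of $M_0$ nearest to $x$, shows that $x\in M_0$. □

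We can now answer the converse question for compact models.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, if $m\le2$, then $M$ lies in an affine subspace of dimension $m$. For every $m\ge3$ there is a curved $M$ satisfying these hypotheses.*

*Proof.* If $m=1$, Proposition 2.1(a) shows that $M$ is straight. If $m=2$, then by Theorem 2.1 we only need to exclude the helicoid. A polynomial that vanishes on an open piece of a helicoid vanishes on all of it. It then has infinitely many zeros on each line parallel to the axis in the three-space containing the helicoid. So it vanishes on that three-space, which is incompatible with Theorem 4.2.

For the examples, let $1\le r<\min\{k,l\}$. Let $\mu$ be the volume measure on the $k\times l$ matrices of rank $r$ whose nonzero singular values lie in $[1,2]$. Let $M$ be a connected, relatively compact open piece of the interior of this set. For $x\in M$, let $\Pi$ be the orthogonal projector onto the column space of $x$. The isometry $y\mapsto(2\Pi-I)y$ fixes $x$ and preserves $\mu$. It reverses $N_x$, because normal matrices satisfy $\Pi y=0$. By Lemma 2.1, $M\subset R_\sigma$ for all small $\sigma$. The choice $k=2$, $r=1$, $l=m-1$ gives a curved manifold of dimension $m$. □

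Symmetries of this kind are a known way to prove that determinantal varieties are minimal [3].

## 5 Conclusions and Discussion

For a uniformly sampled surface, the order of the model bias depends only on whether the surface is minimal and whether it lies in a plane or a helicoid. Curvature alone does not force a bias, as the complete helicoid shows. In the compact model of [13], every curved surface is biased at some arbitrarily small noise levels, although on a helicoidal patch the bias is exponentially small. These results concern the population density. They also apply to the expected Gaussian kernel estimate with bandwidth $h$, with $\sigma^2$ replaced by $\sigma^2+h^2$.

Two problems remain open here. We have not treated nonuniform sampling densities. We have also not classified the unbiased manifolds of dimension $m\ge3$. Proposition 2.1(b) and Theorem 4.2 give necessary conditions, and all our examples come from symmetries. It would be interesting to know whether an unbiased manifold can have no symmetries.

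## References

[1] A. Bisterzo and A. Savo. Rigidity of an overdetermined heat equation and minimal helicoids in space-forms. arXiv:2507.08389, 2025.

[2] S. Bochner. Curvature in Hermitian metric. *Bulletin of the American Mathematical Society*, 53:179–195, 1947.

[3] M. Bordemann, J. Choe, and J. Hoppe. The minimality of determinantal varieties. *Journal für die reine und angewandte Mathematik*, 773:153–164, 2021.

[4] E. Calabi. Isometric imbedding of complex manifolds. *Annals of Mathematics*, 58:1–23, 1953.

[5] E. Catalan. Sur les surfaces réglées dont l'aire est un minimum. *Journal de Mathématiques Pures et Appliquées*, 7:203–211, 1842.

[6] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Nonparametric ridge estimation. *The Annals of Statistics*, 42(4):1511–1545, 2014.

[7] T. Hastie and W. Stuetzle. Principal curves. *Journal of the American Statistical Association*, 84(406):502–516, 1989.

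[8] B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Mathematica Scandinavica*, 90:152–160, 2002.

[9] R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

[10] R. Magnanini, J. Prajapat, and S. Sakaguchi. Stationary isothermic surfaces and uniformly dense domains. *Transactions of the American Mathematical Society*, 358:4821–4841, 2006.

[11] J. C. C. Nitsche. Characterizations of the mean curvature and a problem of G. Cimmino. *Analysis*, 15:233–245, 1995.

[12] U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. *Journal of Machine Learning Research*, 12:1249–1286, 2011.

[13] S. Pulkkinen, M. M. Mäkelä, and N. Karmitsa. A generalized trust region Newton method applied to noise reduction. TUCS Technical Report 1061, Turku Centre for Computer Science, 2012.

[14] W. Qiao and Z. Yao. Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270, 2026.

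[15] M. Rosenlicht. Toroidal algebraic groups. *Proceedings of the American Mathematical Society*, 12:984–988, 1961.

[16] M. Umehara. Einstein Kaehler submanifolds of a complex linear or hyperbolic space. *Tohoku Mathematical Journal*, 39:385–389, 1987.

## A Proofs of Lemma 2.1 and Proposition 2.1

We translate $x$ to the origin. By Assumption 2.1, the part of $\mu$ outside a fixed neighbourhood of $0$ contributes $O(e^{-c/\sigma^2})$ to every integral below.

*Proof of Lemma 2.1.* We use a contraction argument, as in [14]. Put

$$\ell_\sigma(\xi)=\log p_\sigma(\sigma\xi)-\log p_\sigma(0)=-\tfrac12\|\xi\|^2+\log\mathbb E\,e^{\xi\cdot Y/\sigma}.$$

Write $M$ locally as a graph over its tangent space and rescale by $\sigma$. Dominated convergence shows that $\ell_\sigma\to-\frac12\|\xi^\perp\|^2$ in $C^3$ on the closed unit ball, locally uniformly in $x$. For small $\sigma$, the eigenvalue conditions of Definition 2.1 therefore hold on this ball. The projector $\Pi_\sigma(\xi)$ onto the eigenspaces of the $d-m$ smallest eigenvalues converges in $C^1$ to the projector $\Pi_N$ onto $N_x$.

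Since $\Pi_N$ is injective on the range of $\Pi_\sigma(\xi)$, the ridge equation is equivalent to

$$G_\sigma(\xi):=\Pi_N\Pi_\sigma(\xi)\nabla\ell_\sigma(\xi)=0.$$

On the closed unit ball of $N_x$, the map $\xi\mapsto\xi+G_\sigma(\xi)$ tends to zero in $C^1$. It therefore has a unique fixed point $b_\sigma/\sigma$, and

$$b_\sigma=\sigma G_\sigma(0)+o(\|b_\sigma\|),\qquad\sigma G_\sigma(0)=v^\perp+\Pi_N(\Pi_\sigma(0)-\Pi_N)v. \tag{16}$$

The matrix $\sigma^{-2}\Sigma$ tends to $I-\Pi_N$, near which the spectral projector depends smoothly on the matrix. Deleting the mixed blocks makes that projector equal to $\Pi_N$. Hence $\|\Pi_\sigma(0)-\Pi_N\|=O(\sigma^{-2}\|\Sigma^{\perp\top}\|)=o(1)$, and (2) follows.

If the isometry preserves $\mu$, uniqueness gives $b_\sigma=-b_\sigma$, so $b_\sigma=0$ and $G_\sigma(0)=0$. Otherwise, this argument applies to the restriction of $\mu$ to a small ball about $0$. Restoring the rest of $\mu$ changes $v$ and $\Sigma$, and hence $G_\sigma(0)$, by an exponentially small amount. Now use (16). □

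*Proof of Proposition 2.1.* By Laplace's method, we may expand the integrands in local coordinates and integrate term by term against the centered Gaussian with covariance $\sigma^2I_m$. We denote this Gaussian mean by $\langle\cdot\rangle$. Give $\sigma$ and each coordinate weight one. A term of weight $k$ contributes a multiple of $\sigma^k$. It contributes nothing if $k$ is odd, since only even powers of $\sigma$ occur in the integrands.

*Parts (a) and (b).* Write $M$ as the graph of $u=u_2+u_3+\cdots$ over the tangent space, with $u_2(s)=\frac12\mathrm{II}(s,s)$. Relative to the Gaussian, the law of $s=Y^\top$ has density proportional to $1+\omega_2+\omega_3+\cdots$, where $\omega_k$ has weight $k$ and

$$\omega_2=\tfrac12\sum_i\|\partial_iu_2\|^2-\frac{\|u_2\|^2}{2\sigma^2}.$$

By parity, $v^\top=O(\sigma^4)$. So the last term of (2) is $o(\sigma^4)$. Also $v^\perp=\langle u_2\rangle+O(\sigma^4)$ and $\langle u_2\rangle=\frac12\sigma^2H$, which proves (a).

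Let $H\equiv0$. Then $v^\perp=\langle u_4+u_2\omega_2\rangle+O(\sigma^6)$. By the Gauss equation,

$$\Theta:=\sum_{i,j,k}(\mathrm{II}_{ik}\cdot\mathrm{II}_{jk})\,\mathrm{II}_{ij}=-\sum_{i,j}\operatorname{Ric}_{ij}\mathrm{II}_{ij}.$$

The minimal surface system gives $\Delta u=\sum_{i,j}(\partial_iu\cdot\partial_ju)\,\partial_i\partial_ju+O(\|s\|^4)$. Hence $\Delta^2u(0)=2\Theta$, and

$$\langle u_4\rangle=\tfrac18\sigma^4\Delta^2u(0)=\tfrac14\sigma^4\Theta.$$

For traceless symmetric matrices $W_i$, the products of two and of three forms $s^TW_is$ have means $2\sigma^4\operatorname{tr}(W_1W_2)$ and $8\sigma^6\operatorname{tr}(W_1W_2W_3)$. Thus $\langle u_2\omega_2\rangle=\frac12\sigma^4\Theta-\frac12\sigma^4\Theta=0$, which proves (b).

*Part (c).* Let $x=X(0)$ and $F(0)=0$. Put $e=f(0)/\sqrt{2g(0)}$, so that $e\cdot e=0$ and $e\cdot\bar e=\frac12$. We use the normal coordinate $Z=2F\cdot\bar e$ of Bochner [2]. In this coordinate

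$$F=eZ+q(Z)+\bar e\,r(Z),\qquad q=a_2Z^2+a_3Z^3+a_4Z^4+\cdots,$$

where $q$ takes values in the complexification of $N_x$. The relation $F'\cdot F'=0$ gives $r'=-q'\cdot q'$, with $r(0)=0$. With $\bar z$ frozen at $0$ we have $\partial_Z=\sqrt{g(0)/2}\,D$, and hence

$$a_2=\frac{Q}{4g},\qquad a_4=\frac{C}{96g^2}\qquad\text{at }z=0. \tag{17}$$

The normal part of $X$ is $u=q+\bar q$. The tangential part has the isometric complex coordinate $Z+\bar r$. Put $t=2\sigma^2$, so that $\langle Z^j\bar Z^k\rangle=\delta_{jk}\,k!\,t^k$, and call $j-k$ the *charge* of this monomial. Relative to the Gaussian, the density of $Z$ is proportional to

$$\big(1+2q'\cdot\bar q'+|r'|^2\big)\exp\Big(-\frac{2q\cdot\bar q+\chi+\bar\chi+|r|^2}t\Big)=1+\omega_2+\omega_3+\omega_4+\cdots,$$

where the $\omega_k$ now refer to this coordinate and

$$\chi=q\cdot q+Zr=-\tfrac13(a_2\cdot a_2)Z^4+O(Z^5)$$

is holomorphic. We need three facts, which can be read off from this formula.

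1. The term $\omega_2$ has charges $0$ and $\pm4$. Its part of charge $4$ is $(a_2\cdot a_2)Z^4/(3t)$.
2. The term $\omega_3$ has charges $\pm1$ and $\pm5$.
3. The part of $\omega_4$ of charge $-2$ is $(a_2\cdot\bar a_4)(16Z\bar Z^3-2Z^2\bar Z^4/t)$. The terms quartic in $a_2,\bar a_2$ do not enter, since their charges are divisible by four.

Only terms of charge zero have nonzero mean. Since $u_k=a_kZ^k+\bar a_k\bar Z^k$, the means of $u_k$, $u_2\omega_2$ and $u_3\omega_3$ all vanish. The remaining terms of weight six are

$$\langle u_4\omega_2\rangle=2t^3\operatorname{Re}\big[8(a_2\cdot a_2)\bar a_4\big],\qquad\langle u_2\omega_4\rangle=2t^3\operatorname{Re}\big[(96-48)(a_2\cdot\bar a_4)a_2\big].$$

By (17) and (3),

$$v^\perp=128\,\sigma^6\operatorname{Re}\big[6(a_2\cdot\bar a_4)a_2+(a_2\cdot a_2)\bar a_4\big]+O(\sigma^8)=\sigma^6B+O(\sigma^8).$$

Finally, the only terms of even weight below six in $\Sigma^{\perp\top}$ are $u_3Z$ and $u_3\bar Z$, which have mean zero. Thus $\Sigma^{\perp\top}=O(\sigma^6)$. Since $v^\top=O(\sigma^4)$, the last term of (2) is $O(\sigma^8)$, and (c) follows. □
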